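\documentclass[a4paper]{article}
\usepackage{amsfonts,amssymb,amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\RH}{\mathcal{RH}_\infty}
\newcommand{\one}{{\bf 1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gd}{\gamma_{\mathrm d}}
\newcommand{\gt}{\gamma_{\mathrm t}}
\newcommand{\wav}{w_{\mathrm{av}}}
\DeclareMathOperator{\rd}{rd}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\blkdiag}{blkdiag}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{corollary}{Corollary}

\newcommand{\pb}{\noindent\textbf{Proof. }}
\newcommand{\pe}{\hfill\rule{4pt}{8pt}\medskip}

\begin{document}

\title{The Cost of Positivity in Robust Output Consensus of Heterogeneous Multi-agent Systems}
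\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\bf Abstract}: We study how closely heterogeneous positive linear agents can agree with one another under external inputs when their states must stay nonnegative. We consider linear output feedback protocols over switching connected undirected graphs, and assume that each agent admits a positive observer-based tracking controller. For scalar outputs, we prove that positivity does not affect the optimal $L_2$ gain from the external input to the disagreement. This gain equals that of unconstrained centralized control and is characterized by linear matrix inequalities. For vector outputs, assuming nonresonance and an external input that reaches the outputs, positive protocols approximate every unconstrained disagreement response if and only if the agents share a positive exponential motion of every rate $s\geq 0$. With scalar outputs, the cost of positivity appears in the tracking error instead. If no two agents share an unstable zero, the disagreement gain can be reduced to any small $\eps>0$ with a tracking gain $O(\eps^{2-\rho})$, where $\rho$ is the largest of $2$ and the relative degrees. This order is exact when all relative degrees are at least two and every state has its own external input, whereas the tracking gain can be kept bounded if positivity is dropped. Three examples are worked out in closed form.

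\bigskip

\section{Introduction}

Output consensus of nonidentical agents is commonly obtained in two layers. The controllers first agree on a reference trajectory, and each agent then tracks its own copy of it \cite{su}. When the agents describe concentrations, populations, or buffer levels, the controllers must also keep every state nonnegative \cite{farina}.

Consensus under this constraint has been studied for identical agents in \cite{valcher1,valcher2,liu}, and interconnections of different positive subsystems are treated in \cite{ebihara}. Li, Tang, and Li \cite{li} carried the two-layer design over to heterogeneous positive agents with nonnegative external inputs and switching graphs; see \cite{li2} for a discrete-time leader-following version. They measure robustness by the $L_2$ gain from the external input to the deviation of each output from an undisturbed reference, and give sufficient matrix inequalities with diagonal unknowns.

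That deviation is a tracking error. The disagreement $y_i-y_j$ is a different quantity, and the design of \cite{li} does not act on it, since an agent never reacts to an input that hits only its neighbor. For agents without sign constraints, cooperative reactions of this kind are studied in \cite{seyboth}, an $\mathcal H_2$ disagreement cost in \cite{jiao}, and arbitrarily small $\mathcal H_\infty$ disagreement gains in \cite{peymani,noja}. These designs do not keep the states nonnegative. The exact synthesis methods for positive systems in \cite{tanaka,rantzer} do so, but they optimize over static gains. We know of no result on the following question: \emph{how much does positivity raise the best achievable disagreement gain?}

A positive agent can always be pushed upward, while it can be pushed downward only to a limited extent. Moreover, a motion that produces the same output in all agents is invisible in the disagreement. This suggests taking an unconstrained design and adding to it a common upward motion that covers its negative excursions. The added motion must start from rest, decay, be positive in the states of agents of different orders, and be generated causally over a switching graph. We construct such motions and determine how large they have to be. Throughout, the protocols are linear and internally stabilizing, the graphs are connected, and each agent has a positive observer-based tracking controller as in \cite{li}. Our contributions are the following.
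\begin{itemize}
\item For scalar outputs, distributed positive protocols approximate the disagreement response of every centralized stabilizing controller. This yields necessary and sufficient linear matrix inequalities for a prescribed disagreement gain, with no sign or diagonal restriction on the unknowns. For vector outputs, assuming nonresonance and a nonzero open-loop response to the external input, this approximation property holds exactly when a one-parameter family of regulator equations has positive solutions.
\item For scalar outputs, the disagreement gain can be made arbitrarily small, however the external input enters, if and only if no two agents share an unstable zero. We bound the tracking gain that this requires. We also prove a matching lower bound when all relative degrees are at least two and every state has its own external input. In that case the tracking gain must diverge precisely when some relative degree exceeds two, and the divergence is due to positivity alone.
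\end{itemize}

Section \ref{sec:pre} collects notation and two lemmas on polynomials, and Section \ref{sec:form} states the problem. The design and the theorems are in Section \ref{sec:main}. Section \ref{sec:ex} contains examples, and Section \ref{sec:con} concludes.

\section{Preliminary}\label{sec:pre}

Inequalities between matrices are entrywise, and $x\gg 0$ means that all entries of $x$ are positive. The symbols $\prec$ and $\succeq$ refer to definiteness. We write $\I$ for an identity matrix, $\one$ for an all-one column, $\delta_{ij}$ for the Kronecker symbol, and $\col$ and $\blkdiag$ for vertical and block diagonal stacking. The $L_2[0,\infty)$ norm is $\|\cdot\|_2$. The induced operator norm is $\|\cdot\|_\infty$, which for a transfer matrix is its $\mathcal H_\infty$ norm. A Metzler matrix has nonnegative off-diagonal entries. If $A(t)$ is Metzler, then $\dot x=A(t)x+f(t)$ with $x(0)\geq0$ and $f\geq 0$ implies $x\geq 0$.

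Let $\St$ be the ring of real rational functions, proper or not, with no pole in $\{s\in\mathbb C:\operatorname{Re}s\geq0\}$. Its proper elements form $\RH$. The same symbols are used for matrices. The relative degree of $f$ is $\rd f$, with $\rd 0=\infty$, and the leading coefficient of $f\neq0$ is $\lim_{s\to\infty}s^{\rd f}f(s)$. For a matrix, $\rd$ is the minimum over the entries.

For $f\in\RH$, let $\check f(t)$ be the inverse Laplace transform of $f-f(\infty)$. We write $f\unrhd0$ if $f(\infty)\geq0$ and $\check f(t)\geq 0$ for all $t>0$. Equivalently, $f$ maps nonnegative inputs to nonnegative outputs from rest. This property is preserved by sums and products. Three elementary facts will be used.
\begin{itemize}
\item[(P1)] If $f\unrhd0$ and $f\neq0$, then $f$ is positive and nonincreasing on $[0,\infty)$. In particular, its leading coefficient is positive.
\item[(P2)] If $\rd f=k\geq1$ and the leading coefficient is $c$, then $\check f(t)=ct^{k-1}/(k-1)!+O(t^k)$ as $t\to0$.
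\item[(P3)] For $b>0$, the function $\varphi_b=b/(s+b)$ satisfies $|\varphi_b|\leq1$ and $|1-\varphi_b^n|\leq n|s|/b$ on the imaginary axis.
\end{itemize}
We also use Gordan's alternative, which holds over every ordered field: for a matrix $P$, either $Ph\gg0$ for some $h$, or $p^\top P=0$ for some nonzero $p\geq0$, but not both.

The first lemma is a one-variable relative of the local-to-global principle of Einsiedler, Mouat, and Tuncel \cite{emt}.

\begin{lemma}\label{lem:global}
Let $P(s)$ be a real polynomial matrix. Suppose that for each $s\geq0$ there is a vector $h$ with $P(s)h\gg0$. Then there is a polynomial vector $h(s)$ with $P(s)h(s)\gg0$ for all $s\geq0$.
\end{lemma}
\pb
Order the field $\R(s)$ by the sign at $+\infty$. A nonzero $p\geq0$ over this field with $p^\top P=0$ would contradict the hypothesis at large real $s$. By Gordan's alternative, after clearing denominators, there are a polynomial vector $h_\infty$ and $s_1>0$ such that $Ph_\infty\gg0$ on $[s_1,\infty)$. The entries of $Ph_\infty$ are polynomials, so they are bounded below there by a positive constant.

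On $[0,3s_1]$, a partition of unity gives a continuous $h_0$ with $Ph_0\gg0$. By uniform approximation we may take $h_0$ polynomial. Put
\[
h=h_0+\Big(\frac{s}{2s_1}\Big)^nh_\infty .
\]
On $[0,s_1]$ the second term tends to zero uniformly as $n\to\infty$. On $[s_1,3s_1]$ both terms contribute positively to $Ph$. On $[3s_1,\infty)$ we have $s/(2s_1)\geq3/2$, so for large $n$ the second contribution exceeds the absolute value of the first. Hence any large $n$ works.
\pe

The second lemma follows the Post--Widder inversion formula \cite{widder}. Results of this type are known from the synthesis of nonnegative impulse responses \cite{darbha}. We prove the lower bound that we need.

\begin{lemma}\label{lem:pw}
Let $\alpha>0$ and let $p$ be a polynomial that is positive on $[-\alpha,\infty)$. For every large integer $n$, the function $f=p/(s+\alpha)^{n+1}$ is strictly proper and satisfies $\check f(t)\geq c\,t^ne^{-\alpha t}$ for some $c>0$ and all $t>0$.
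\end{lemma}
\pb
Write $p=\sum_{j=0}^kp_j(s+\alpha)^j$ with $k=\deg p$, and take $n>k$. With $\zeta=n/t$,
\[
\check f(t)=\frac{t^ne^{-\alpha t}}{n!}\sum_{j=0}^kp_j\,\frac{n!}{(n-j)!\,n^j}\,\zeta^j .
\]
There is $c'>0$ with $\sum_jp_j\zeta^j=p(\zeta-\alpha)\geq2c'(1+\zeta)^k$ for all $\zeta\geq0$. Each factor $n!/((n-j)!\,n^j)$ tends to $1$. For large $n$, the displayed sum is therefore at least $c'(1+\zeta)^k\geq c'$.
\pe

\section{Problem Formulation}\label{sec:form}

As in \cite{li}, consider $N\geq2$ agents
\begin{equation}\label{sys:agent}
\dot x_i=A_ix_i+B_iu_i+D_id,\qquad y_i=C_ix_i,\qquad i=1,\dots,N,
\end{equation}
with $x_i\in\R^{n_i}$, $u_i\in\R^{m_i}$, $y_i\in\R^l$, and an unmeasured external input $d$. Each $A_i$ is Metzler, and $B_i,C_i,D_i\geq0$. The control $u_i$ may have either sign. We suppose that $C_i(s\I-A_i)^{-1}B_i$ is not identically zero, and denote its relative degree by $\rho_i$.

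Signals without an index are stacked over the agents, and matrices without an index are block diagonal. The exception is $D=\col(D_1,\dots,D_N)$. Thus $D=\I$ means that every state has its own external input.

The consensus pattern is $\dot x_0=A_0x_0$, $y_0=C_0x_0$. At time $t$ the agents communicate over an undirected graph $\G_{\sigma(t)}$ from a finite family, with adjacency weights $a_{ij}(t)\in\{0,1\}$ and Laplacian $L_{\sigma(t)}$. The switching signal $\sigma$ is any piecewise constant function, and constant signals are allowed. The set $\N_i^0(t)$ consists of $i$ and its neighbors. We retain the reference generator of \cite{li},
\begin{equation}\label{sys:gen}
\dot w_i=A_0w_i+\mu\sum_{j=1}^Na_{ij}(t)(w_j-w_i),\qquad w_i(0)\geq0 .
\end{equation}
The average $\wav=\frac1N\sum_iw_i$ is a trajectory of the pattern, and $e_i=y_i-C_0\wav$ is the tracking error. The disagreement is $\Pi y=\Pi e$, where $\Pi=(\I_N-\frac1N\one\one^\top)\otimes\I_l$. Note that $\|y_i-y_j\|\leq\sqrt2\|\Pi y\|$.

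We allow all distributed linear controllers of finite order,
\begin{equation}\label{ctrl:general}
\begin{bmatrix}\dot\eta_i\\u_i\end{bmatrix}=\sum_{j\in\N_i^0(t)}F_{ij}^{\sigma(t)}\col(\eta_j,y_j,w_j),\qquad\eta_i(0)=0 .
\end{equation}
Such a controller is a \emph{consensus protocol} if it has the first two of the following properties, and a \emph{positive protocol} if it has all three.
\begin{itemize}
\item[1)] For $w=0$ and $d=0$, the $(x,\eta)$-system is exponentially stable, uniformly in $\sigma$.
\item[2)] For $d=0$, every $e_i$ tends to zero exponentially, for all $\sigma$, $x(0)\geq0$, and $w(0)\geq 0$.
\item[3)] We have $x(t)\geq0$ for all $t\geq 0$, $\sigma$, $x(0)\geq0$, $w(0)\geq0$, and $d\geq0$.
\end{itemize}
As in \cite[Problem 1]{li}, the sign constraint applies to the agents' states and not to $\eta$.

Let $T^\sigma$ be the operator $d\mapsto y$ for zero initial data. By linearity, $T^\sigma d$ is the contribution of $d$ to $e$ for any initial data. The \emph{tracking gain} and the \emph{disagreement gain} are
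\[
\gt=\sup_\sigma\|T^\sigma\|_\infty,\qquad\gd=\sup_\sigma\|\Pi T^\sigma\|_\infty .
\]
For every $\gamma>\gt$ we obtain the robustness inequality $\|e\|_2^2\leq\gamma^2\|d\|_2^2+\kappa$ of \cite{li}, with $\kappa$ independent of $d$. The same holds for $\Pi y$ when $\gamma>\gd$. The two gains are taken over inputs of both signs. Splitting $d$ into its positive and negative parts shows that the restriction $d\geq0$ lowers them by a factor of at most $\sqrt2$.

Our benchmark is the class of \emph{centralized controllers}. These are all proper rational laws $u=K(s)y$ that internally stabilize \eqref{sys:agent}, with no sign or communication constraint. We say that \emph{positivity is free} if, for the closed-loop map $T\colon d\mapsto y$ of every centralized controller and every $\eps>0$, some positive protocol satisfies
\[
\sup_\sigma\|\Pi T^\sigma-\Pi T\|_\infty<\eps .
\]

\begin{problem}
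Determine when positivity is free. Determine also how small a positive protocol can make $\gd$, and how large $\gt$ must then be.
\end{problem}

We work under three standing assumptions.

\begin{assumption}\label{ass:exo}
The matrix $A_0$ is Metzler and its spectrum lies in the closed right half-plane.
\end{assumption}

\begin{assumption}\label{ass:graph}
All graphs of the family are connected.
\end{assumption}

\begin{assumption}\label{ass:local}
For each $i$ there are matrices $K_{1i}$, $K_{3i}\geq0$, $X_i$, and $U_i$ such that $A_{ci}=A_i+B_iK_{1i}$ and $A_{oi}=A_i-K_{3i}C_i$ are Metzler and Hurwitz,
\[
A_iX_i+B_iU_i=X_iA_0,\qquad C_iX_i=C_0,
\]
and $K_{2i}=U_i-K_{1i}X_i$ satisfies $B_iK_{2i}\geq0$.
\end{assumption}

Assumptions \ref{ass:exo} and \ref{ass:graph} come from \cite{li}. Let $\underline\lambda>0$ be the least algebraic connectivity in the family, and fix $\mu\geq\|A_0\|/\underline\lambda+1$. Then $w_i\geq0$ and $w_i-\wav\to0$ exponentially by \cite[Lemma 2]{li}, whose proof uses a common Lyapunov function and needs no dwell time. Assumption \ref{ass:local} holds for the gains constructed in \cite[Theorem 2]{li}. A discrete-time form of the conditions on $K_{1i}$ and $K_{3i}$ appears in \cite{ohlin}.

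For vector outputs we add a nonresonance assumption. We shall see that it holds automatically when $l=1$.

\begin{assumption}\label{ass:rank}
For each $i$ and each real $s\geq0$, the following matrix has full row rank:
\begin{equation}\label{eq:rosen}
\begin{bmatrix}A_i-s\I&B_i\\C_i&0\end{bmatrix}.
\end{equation}
\end{assumption}

An \emph{unstable zero} of agent $i$ is a complex $s$ with $\operatorname{Re}s\geq0$ at which \eqref{eq:rosen} does not have full row rank.

\section{Main Result}\label{sec:main}

We first reduce the design to the choice of one transfer matrix. We then decide when positivity is free, and finally quantify its effect on the tracking gain.

\subsection{Residual-sharing design scheme}

Fix $a_0>0$ with $A_o+a_0\I\geq0$. Since $K_3C\geq0$, we also have $A+a_0\I\geq0$. The design parameters are a number $\nu>0$, a block matrix $W=[W_{ij}]\in\RH$, and a scalar filter $\pi(s)=(s+a_0)/(s+b)$ with $b\geq a_0$. Agent $i$ runs \eqref{sys:gen} together with
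\begin{equation}\label{ctrl:main}
\begin{split}
u_i&=K_{1i}\xi_i+K_{2i}w_i+v_i,\qquad v_i=\sum_{j=1}^NW_{ij}(s)\theta_{ij},\\
\dot\xi_i&=A_i\xi_i+B_iu_i+K_{3i}r_i,\qquad r_i=y_i-C_i\xi_i,\qquad\tilde r_i=\pi(s)r_i,\\
\dot\theta_{ij}&=\nu\sum_{k=1}^Na_{ik}(t)(\theta_{kj}-\theta_{ij})+\nu\delta_{ij}(\tilde r_i-\theta_{ij}),\qquad j=1,\dots,N.
\end{split}
\end{equation}
The filters are realized minimally, and all states in \eqref{ctrl:main} start at zero. The variable $\theta_{ij}$ is agent $i$'s estimate of the filtered residual of agent $j$. The controller has the form \eqref{ctrl:general}, and $W=0$ gives the output feedback law of \cite{li}.

With $\bar x=x-\xi$, the closed loop satisfies
\begin{equation}\label{sys:cascade}
\begin{split}
\dot{\bar x}&=A_o\bar x+Dd,\qquad r=C\bar x,\\
\dot\xi&=A_c\xi+K_3r+BK_2w+Bv,\qquad y=C\xi+r .
\end{split}
\end{equation}
Accordingly, define
\begin{gather*}
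\Psi=(s\I-A_c)^{-1}B,\qquad G=C\Psi,\qquad Y=\I+C(s\I-A_c)^{-1}K_3,\\
R=C(s\I-A_o)^{-1}D,\qquad\Phi=(s\I-A_o)^{-1}D+(s\I-A_c)^{-1}K_3R .
\end{gather*}
All five belong to $\RH$ and are $\unrhd\,0$. The first three are block diagonal, with blocks $\Psi_i$, $G_i$, $Y_i$. For $\operatorname{Re}s\geq0$, the matrix \eqref{eq:rosen} has full row rank if and only if $G_i(s)$ does.

By the Youla parameterization \cite[Chapter 12]{zdg}, the centralized controllers are exactly those obtained from \eqref{sys:cascade} with $w=0$ and $v=Qr$, where $Q\in\RH$. Their closed-loop maps are
\begin{equation}\label{eq:youla}
x=(\Phi+\Psi QR)\,d,\qquad y=T_Q\,d,\qquad T_Q=(Y+GQ)R .
\end{equation}
For constant $\sigma$ and $w(0)=0$, every consensus protocol is a centralized controller, so \eqref{eq:youla} applies to it.

\begin{lemma}\label{lem:impl}
Suppose Assumptions \ref{ass:exo}--\ref{ass:local} hold. Then \eqref{ctrl:main} is a consensus protocol, and
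\[
\sup_\sigma\|T^\sigma-T_{\pi W}\|_\infty\leq c/\nu
\]
with $c$ independent of $\nu$. If $\Psi W\unrhd0$, it is a positive protocol for every $\nu>0$.
\end{lemma}
\pb
Let $H_{j\sigma}=L_\sigma+\operatorname{diag}(\delta_{1j},\dots,\delta_{Nj})$. These finitely many matrices are positive definite by connectivity, as in \cite{hong}. Hence $H_{j\sigma}\succeq\lambda_0\I$ for some $\lambda_0>0$. The closed loop is a cascade of the systems for $\bar x$, $\pi$, $\theta$, $W$, and $\xi$. Each is exponentially stable uniformly in $\sigma$, which proves property 1).

If $d=0$, then $r$ and $v$ decay exponentially. Since $X_iA_0=A_{ci}X_i+B_iK_{2i}$, the variable $\tilde\xi_i=\xi_i-X_i\wav$ obeys
\[
\dot{\tilde\xi}_i=A_{ci}\tilde\xi_i+K_{3i}r_i+B_iK_{2i}(w_i-\wav)+B_iv_i .
\]
Thus $e_i=C_i\tilde\xi_i+r_i$ decays exponentially, which is property 2).

Now take zero initial data. The error $\tilde\theta_j=\col(\theta_{1j},\dots,\theta_{Nj})-\one\otimes\tilde r_j$ starts at zero and satisfies
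\[
\dot{\tilde\theta}_j=-\nu(H_{j\sigma}\otimes\I_l)\tilde\theta_j-\one\otimes\dot{\tilde r}_j .
\]
Multiplying by $\tilde\theta_j^\top$ and integrating gives $\nu\lambda_0\|\tilde\theta_j\|_2\leq\sqrt N\|\dot{\tilde r}_j\|_2$. The transfer matrix from $d$ to $\dot{\tilde r}$ is $s\pi R\in\RH$. Consequently
\[
\|v-\pi Wr\|_2\leq\frac{\sqrt N}{\nu\lambda_0}\|W\|_\infty\|s\pi R\|_\infty\|d\|_2 ,
\]
and the estimate follows from $y=Yr+Gv$.

Finally, let $x(0)\geq0$ and $d\geq0$. Then $\bar x\geq0$ and $r\geq0$. Moreover, $\tilde r(0)=r(0)\geq0$ and
\[
\dot{\tilde r}+b\tilde r=\dot r+a_0r=C(A_o+a_0\I)\bar x+CDd\geq0 ,
\]
so $\tilde r\geq0$. Since $-H_{j\sigma}$ is Metzler, all $\theta_{ij}$ are nonnegative. If $\Psi W\unrhd0$, then
\[
\xi_i=(s\I-A_{ci})^{-1}(K_{3i}r_i+B_iK_{2i}w_i)+\sum_{j=1}^N\Psi_iW_{ij}\theta_{ij}\geq0 .
\]
Hence $x=\xi+\bar x\geq0$.
\pe

\subsection{Lifting and solvability analysis}

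A state of agent $i$ is \emph{excitable} if the corresponding row of $[B_i,A_iB_i,\dots,A_i^{n_i-1}B_i]$ is nonzero. Let $\J$ index the excitable entries of $x$. State feedback does not change the controllable subspace, so $\J$ is also the set of nonzero rows of $\Psi$. The decisive condition is the following.

\medskip
\noindent{\bf Condition (C).} \emph{For every real $s\geq0$ there are vectors $X_i^s\in\R^{n_i}$ and $U_i^s\in\R^{m_i}$ such that all excitable entries of each $X_i^s$ are positive and}
\[
A_iX_i^s+B_iU_i^s=sX_i^s\quad(i=1,\dots,N),\qquad C_1X_1^s=\dots=C_NX_N^s .
\]

These are the regulator equations for the scalar pattern $e^{st}$, with the common output direction left free. For each $s$ they form a linear feasibility problem. Substituting $V_i=U_i^s-K_{1i}X_i^s$ turns (C) into the requirement that, for every $s\geq0$, some vector $V$ satisfy
\begin{equation}\label{eq:C}
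\Pi G(s)V=0,\qquad(\Psi(s)V)_k>0\quad(k\in\J).
\end{equation}

Suppose $l=1$. By (P1), the function $g_i=G_i\one$ is positive on $[0,\infty)$, and so is $(\Psi\one)_k$ for $k\in\J$. Taking $V_i=\one/g_i(s)$ shows that \emph{Assumption \ref{ass:rank} and Condition (C) always hold for scalar outputs.}

The next lemma combines the exponential motions of (C) into one common motion that starts from rest and decays.

\begin{lemma}\label{lem:lift}
Suppose Assumptions \ref{ass:local} and \ref{ass:rank} and Condition (C) hold. For every sufficiently small $\alpha>0$, there are an integer $n\geq1$ and a column $\Lambda\in\RH$ such that $\Pi G\Lambda=0$ and $f=\Psi\Lambda$ satisfies
\[
\check f_k(t)\geq t^ne^{-\alpha t}\qquad(t>0,\ k\in\J).
\]
\end{lemma}
\pb
The polynomial $\chi=\det(s\I-A_c)$ is positive on $[0,\infty)$. By Assumption \ref{ass:rank}, the polynomial matrix $\chi\Pi G$ has rank $(N-1)l$ at every $s\geq0$. Its Smith form provides a polynomial matrix $E$ with $\Pi GE=0$ whose $\sum_im_i-(N-1)l$ columns are independent at every $s$. These columns therefore span $\ker\Pi G(s)$ for every $s\geq0$.

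Let $P$ consist of the rows of $\chi\Psi E$ indexed by $\J$. By \eqref{eq:C} and Lemma \ref{lem:global}, there is a polynomial vector $h$ with $Ph\gg0$ on $[0,\infty)$. This persists on $[-\alpha,\infty)$ for small $\alpha>0$. Apply Lemma \ref{lem:pw} to the entries of $Ph$. For large $n$, a sufficiently large multiple of $\chi Eh/(s+\alpha)^{n+1}$ has the required properties.
\pe

We can now answer the first part of the problem.

\begin{theorem}\label{thm:free}
Suppose Assumptions \ref{ass:exo}--\ref{ass:rank} hold. If Condition (C) holds, then positivity is free. The converse is true whenever $C(s\I-A)^{-1}D$ is not identically zero. In particular, for $l=1$, positivity is free under Assumptions \ref{ass:exo}--\ref{ass:local} alone.
\end{theorem}
\pb
Assume (C), and fix $Q\in\RH$ and $\eps>0$. Choose $\alpha$ so small that Lemma \ref{lem:lift} applies and all poles of $\Psi Q$ have real part less than $-\alpha$. Take $n$ and $\Lambda$ from that lemma. Put $Q_1=\varphi_{b_1}^nQ$ with $b_1>\alpha$. By (P3),
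\[
\|T_{Q_1}-T_Q\|_\infty\leq\frac n{b_1}\|sGQR\|_\infty<\frac\eps2
\]
when $b_1$ is large.

We have $\rd(\Psi Q_1)\geq n+1$. The impulse response of $\Psi Q_1$ is therefore $O(t^n)$ as $t\to0$, and it is $O(e^{-\alpha t})$ as $t\to\infty$. Its entries are thus bounded in absolute value by $Mt^ne^{-\alpha t}$ for some $M$. The rows outside $\J$ vanish. Hence
\[
W=Q_1+M\Lambda\one^\top
\]
satisfies $\Psi W\unrhd0$. Since $\Pi G\Lambda=0$, it also satisfies $\Pi T_W=\Pi T_{Q_1}$. Lemma \ref{lem:impl}, with $\pi=1$ and large $\nu$, gives the required positive protocol.

Conversely, suppose \eqref{eq:C} has no solution at some $s_0\geq0$. By Gordan's alternative, there is a nonzero $p\geq0$, supported on $\J$, such that $p^\top\Psi(s_0)$ vanishes on $\ker\Pi G(s_0)$. Hence $p^\top\Psi(s_0)=\zeta^\top\Pi G(s_0)$ for some vector $\zeta$. Define
\[
\ell(T)=\zeta^\top\Pi\big(T(s_0)-Y(s_0)R(s_0)\big)\one .
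\]
By the maximum modulus principle, $\ell(T)$ is a continuous function of $\Pi T$ in the $\mathcal H_\infty$ norm. By \eqref{eq:youla},
\[
\ell(T_Q)=p^\top\Psi(s_0)Q(s_0)R(s_0)\one .
\]
A positive protocol with constant $\sigma$ has a parameter $Q$ with $\Phi+\Psi QR\unrhd0$. It therefore satisfies
\begin{equation}\label{eq:halfspace}
\ell(T_Q)\geq-p^\top\Phi(s_0)\one .
\end{equation}
If positivity were free, \eqref{eq:halfspace} would hold for every $Q\in\RH$. However, the constant parameter $Q=-M\one\one^\top$ gives
\[
\ell(T_Q)=-M\,\big(p^\top\Psi(s_0)\one\big)\big(\one^\top R(s_0)\one\big).
\]
Here $R=(\I+C(s\I-A)^{-1}K_3)^{-1}C(s\I-A)^{-1}D$ is not identically zero. Both factors in parentheses are then positive by (P1), so \eqref{eq:halfspace} fails for large $M$.
\pe

The theorem yields an exact test for a prescribed disagreement gain. Let the columns of $B_\perp$ and $C_\perp$ be bases of $\ker B^\top$ and $\ker C$, respectively.

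\begin{corollary}\label{cor:lmi}
Suppose Assumptions \ref{ass:exo}--\ref{ass:local} hold. If $l>1$, suppose also that Assumption \ref{ass:rank} and Condition (C) hold. Given $\gamma>0$, a positive protocol with $\gd<\gamma$ exists if and only if there are symmetric matrices $S_1$ and $S_2$ such that
\begin{equation}\label{eq:lmi}
\begin{gathered}
B_\perp^\top\big(AS_1+S_1A^\top+S_1C^\top\Pi CS_1+\gamma^{-2}DD^\top\big)B_\perp\prec0,\\
C_\perp^\top\big(A^\top S_2+S_2A+\gamma^{-2}S_2DD^\top S_2\big)C_\perp\prec0,\qquad
\begin{bmatrix}S_1&\I\\\I&S_2\end{bmatrix}\succeq0 .
\end{gathered}
\end{equation}
\end{corollary}
\pb
The stacked plant is stabilizable and detectable. Apply the solvability theorem of Gahinet and Apkarian \cite{ga} with performance output $\Pi Cx$, measurement $Cx$, and zero feedthrough terms. After Schur complements and a rescaling of the unknowns by $\gamma^{\pm1}$, it states that \eqref{eq:lmi} is feasible if and only if some centralized controller achieves $\|\Pi T\|_\infty<\gamma$. Necessity follows by taking $\sigma$ constant, and sufficiency follows from Theorem \ref{thm:free}.
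\pe

\begin{remark}
Schur complements make \eqref{eq:lmi} linear in $S_1$ and $S_2$. The inequalities of \cite{li} have diagonal unknowns and sign constraints, and they control the disagreement only through the tracking error. The test \eqref{eq:lmi} is exact over linear protocols of every order, and it involves neither the graphs nor the pattern. Theorem \ref{thm:free} gives equality of the positive and centralized optimal values for the gain restricted to $d\geq0$ as well, since that gain is Lipschitz in the operator norm.
\end{remark}

\subsection{Almost consensus and the tracking gain}

The term $M\Lambda\one^\top$ does not change the disagreement, but it moves all agents away from the reference. We now measure this effect for scalar outputs. Set
\[
\rho=\max\{2,\rho_1,\dots,\rho_N\}.
\]

\begin{theorem}\label{thm:upper}
Suppose Assumptions \ref{ass:exo}--\ref{ass:local} hold and $l=1$.
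\begin{itemize}
\item[a)] If no two agents share an unstable zero, there is $c>0$ such that, for every $\eps\in(0,1]$, some positive protocol has
\[
\gd\leq\eps,\qquad\gt\leq c\,\eps^{2-\rho},
\]
and some consensus protocol, not necessarily positive, has $\gd\leq\eps$ and $\gt\leq c$.
\item[b)] If two agents share an unstable zero and $D=\I$, then $\gd$ is bounded away from zero over all consensus protocols.
\end{itemize}
\end{theorem}
\pb
We prove a) in three steps. State feedback preserves the relative degree, so (P1) gives $\rd g_i=\rd G_i=\rho_i$. Let $\psi$ be the positive multiple of $(s+1)^{\rho_1+\dots+\rho_N}g_1\cdots g_N$ with $\psi(\infty)=1$. Then $\psi\in\RH$, and $\psi/g_i\in\St$ for each $i$.

\emph{Step 1: an improper parameter with zero disagreement.}
Let $\mathcal I_i$ be the ideal of the principal ideal domain $\St$ generated by the entries of $G_i$. Since no unstable zero is shared, these ideals are pairwise comaximal. For each $j$, the Chinese remainder theorem gives $\tau_j\in\St$ with $\tau_j-\delta_{ij}Y_j\in\mathcal I_i$ for all $i$. Hence some $Q'\in\St$ satisfies $Y+GQ'=\one[\tau_1,\dots,\tau_N]$.

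The matrix $Q''=-\blkdiag(\one Y_1/g_1,\dots,\one Y_N/g_N)$ satisfies $Y+GQ''=0$, although it may be unstable. Put
\[
Q_0=(1-\psi)^{k_0}Q'+\big(1-(1-\psi)^{k_0}\big)Q'' .
\]
The coefficient of $Q''$ is proper and is a multiple of $\psi$ in $\St$, so $Q_0\in\St$. The coefficient of $Q'$ has relative degree at least $k_0$. For large $k_0$, the block rows $Q_{0i}$ of $Q_0$ therefore satisfy
\begin{equation}\label{eq:Q0}
\Pi(Y+GQ_0)=0,\qquad\rd Q_{0i}\geq-\rho_i .
\end{equation}

\emph{Step 2: a common motion of matching relative degree.}
Let $Z=Q_0/(s+a_0)^{\rho-1}$. Its $i$th block row has relative degree at least $\rho-1-\rho_i\geq-1$. We construct a column $\Lambda_1\in\St$ with
\begin{equation}\label{eq:dom}
\rd\Lambda_1\geq-1,\qquad\Pi G\Lambda_1=0,\qquad\Psi(\Lambda_1\one^\top\pm Z)\unrhd0 .
\end{equation}
Start from
\[
\Lambda_0=\frac{(s+c_0)\psi}{(s+1)^\rho}\col(\one/g_1,\dots,\one/g_N)\in\St ,
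\]
with $c_0>0$ to be chosen. This column satisfies the first two conditions in \eqref{eq:dom}.

Let $k\in\J$ belong to agent $i$, and let $o_k\geq1$ be the relative degree of row $k$ of $\Psi$. By (P1), the sum of this row has relative degree $o_k$ and a positive leading coefficient. Thus $f=(\Psi\Lambda_0)_k$ has a positive leading coefficient and
\[
\rd f=o_k+\rho-1-\rho_i\geq0 .
\]
Every entry in row $k$ of $\Psi Z$ has relative degree at least $\rd f$. If $\rd f=0$, write $f=(s+c_0)f_1$, where $f_1$ does not depend on $c_0$ and $\check f_1(0^+)>0$. Then $\check f(0^+)=\check f_1'(0^+)+c_0\check f_1(0^+)$. Fix $c_0$ so large that this number is positive for all such $k$.

Now take $M_0$ large. By (P2) and the choice of $c_0$, each entry of $\Psi(M_0\Lambda_0\one^\top\pm Z)$ has a nonnegative value at infinity and an impulse response that is nonnegative on some interval $(0,t_0]$. On $[t_0,\infty)$ these impulse responses are $O(e^{-\alpha t})$ for small $\alpha>0$. Take $\Lambda$ from Lemma \ref{lem:lift} for such an $\alpha$. Then $\Lambda_1=M_0\Lambda_0+M\Lambda$ satisfies \eqref{eq:dom} for large $M$.

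\emph{Step 3: choice of the bandwidth.}
For $b\geq a_0$, set
\begin{gather*}
\pi=1-\frac{b-a_0}{s+b},\qquad\bar\pi=1+\frac{b-a_0}{s+b},\\
W=\frac{b^\rho}{s+b}\big(\pi^{\rho-2}Z+\bar\pi^{\rho-2}\Lambda_1\one^\top\big)\in\RH .
\end{gather*}
The binomial theorem gives $\bar\pi^{\rho-2}\pm\pi^{\rho-2}\unrhd0$. The bracket in $W$ equals
\[
\tfrac12(\bar\pi^{\rho-2}+\pi^{\rho-2})(\Lambda_1\one^\top+Z)+\tfrac12(\bar\pi^{\rho-2}-\pi^{\rho-2})(\Lambda_1\one^\top-Z),
\]
so $\Psi W\unrhd0$ by \eqref{eq:dom}. By Lemma \ref{lem:impl}, the protocol \eqref{ctrl:main} is positive.

The part of $\pi W$ that contains $Z$ is $\varphi_b^\rho Q_0$. By \eqref{eq:Q0}, \eqref{eq:dom}, and (P3),
\[
\Pi T_{\pi W}=(1-\varphi_b^\rho)\Pi YR,\qquad\|\Pi T_{\pi W}\|_\infty\leq\frac\rho b\|sYR\|_\infty .
\]
On the other hand,
\[
T_{\pi W}=YR+b^{\rho-2}\varphi_b^2\big(\pi^{\rho-2}GZ+\bar\pi^{\rho-2}G\Lambda_1\one^\top\big)(s+a_0)R .
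\]
The matrices $GZ$, $G\Lambda_1$, and $(s+a_0)R$ lie in $\RH$ and do not depend on $b$. Also $\|\pi\|_\infty\leq1$ and $\|\bar\pi\|_\infty\leq2$. Hence $\|T_{\pi W}\|_\infty=O(b^{\rho-2})$. Choose $b=\max\{a_0,2\rho\|sYR\|_\infty/\eps\}$, and then choose $\nu$ so that the error in Lemma \ref{lem:impl} is at most $\eps/2$. This gives the positive protocol in a).

If positivity is not required, use the parameter $\varphi_b^\rho Q_0\in\RH$ with the same $b$, and take the filter $\pi$ in \eqref{ctrl:main} equal to $1$. The limiting disagreement response is unchanged. The limiting tracking gain is at most $\|YR\|_\infty+\|GQ_0R\|_\infty$, which is finite by \eqref{eq:Q0}. This proves a).

For b), let $z$ be an unstable zero of agents $i\neq j$. The row $\omega_i=C_i(z\I-A_{ci})^{-1}$ is nonzero. It satisfies $\omega_iB_i=G_i(z)=0$, and hence $\omega_i(z\I-A_i)=C_i$. For constant $\sigma$, the transfer matrices from $d$ to $x_i$ and $u_i$ are stable. Evaluating \eqref{sys:agent} at $s=z$ and multiplying by $\omega_i$ shows that row $i$ of $T^\sigma(z)$ equals $\omega_iD_i$. The same holds for $j$. Thus $\sqrt2\,\gd\geq\|\omega_iD_i-\omega_jD_j\|$. When $D=\I$, these two rows are nonzero and have disjoint supports.
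\pe

The next theorem shows that the exponent in a) cannot be improved in general. Let $C_j^\circ$ be obtained from $C_j$ by setting to zero the entries that correspond to nonzero rows of $B_j$. Then $0\leq C_j^\circ\leq C_j$ and $C_j^\circ B_j=0$. If $\rho_j\geq2$, then $C_j^\circ=C_j$.

\begin{theorem}\label{thm:lower}
Suppose Assumptions \ref{ass:exo}--\ref{ass:local} hold and $l=1$. Suppose there are agents $i\neq j$ and an index $k$ such that column $k$ of $D_i$ is zero and $\beta=(C_j^\circ D_j)_k>0$. If $0<\eps\leq\beta/(2\sqrt2a_0)$, then every positive protocol with $\gd\leq\eps$ has
\[
\gt\geq\sqrt2\Big(\frac\beta{2\sqrt2\,a_0}\Big)^{\rho_i-1}\eps^{2-\rho_i}.
\]
\end{theorem}
\pb
Take $\sigma$ constant, and let hats denote closed-loop transfer functions from $d_k$. Positivity gives $\hat x\unrhd0$.

Agent $i$ is not driven by $d_k$, and $C_i(A_i+a_0\I)^mB_i=0$ for $0\leq m\leq\rho_i-2$. Repeated use of \eqref{sys:agent} gives
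\begin{equation}\label{eq:mono}
(s+a_0)^{\rho_i-1}\hat y_i(s)=C_i(A_i+a_0\I)^{\rho_i-1}\hat x_i(s).
\end{equation}
By (P1), this function is nonincreasing on $[0,\infty)$. For agent $j$ and $s\geq0$,
\begin{equation}\label{eq:floor}
(s+a_0)\hat y_j(s)\geq(s+a_0)C_j^\circ\hat x_j(s)=C_j^\circ(A_j+a_0\I)\hat x_j(s)+\beta\geq\beta .
\end{equation}
Define $s_0\geq0$ by $s_0+a_0=\beta/(2\sqrt2\eps)$. Then $\hat y_j(s_0)\geq2\sqrt2\eps$. The maximum modulus principle gives $|\hat y_i(s_0)-\hat y_j(s_0)|\leq\sqrt2\eps$, so $\hat y_i(s_0)\geq\sqrt2\eps$. By the monotonicity of \eqref{eq:mono},
\[
\gt\geq\hat y_i(0)\geq\Big(\frac{s_0+a_0}{a_0}\Big)^{\rho_i-1}\sqrt2\,\eps ,
\]
which is the stated bound.
\pe

If $D=\I$ and all relative degrees are at least two, Theorem \ref{thm:lower} applies to any pair $i\neq j$. Choosing $i$ with $\rho_i=\rho$ and using Theorem \ref{thm:upper} gives the following result.

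\begin{corollary}\label{cor:sharp}
Suppose Assumptions \ref{ass:exo}--\ref{ass:local} hold, $l=1$, $D=\I$, all $\rho_i\geq2$, and no two agents share an unstable zero. Then there are $c_1,c_2>0$ such that, for all small $\eps>0$,
\[
c_1\eps^{2-\rho}\leq\inf\{\gt:\text{positive protocols with }\gd\leq\eps\}\leq c_2\eps^{2-\rho}.
\]
The same infimum over all consensus protocols stays bounded as $\eps\to0$.
\end{corollary}

\begin{remark}\label{rem:nonlinear}
For $\rho_i\geq3$, nonlinear control does not remove the divergence in Theorem \ref{thm:lower}. Consider any controller that, from $x(0)=0$, ensures $x\geq0$, $\|\Pi y\|_2\leq\eps\|d\|_2$, and $\|y\|_2\leq\gamma\|d\|_2$ for all $d\geq0$. Take $s_0$ as above, with $\eps$ so small that $s_0\geq a_0$. Apply $d_k=e^{-s_0t}$ alone, and let hats now denote Laplace transforms of signals. The time-domain forms of \eqref{eq:mono} and \eqref{eq:floor} show that $(s+a_0)^{\rho_i-1}\hat y_i(s)$ is nonincreasing for $s>0$, and that $\hat y_j(s_0)\geq\sqrt2\eps/s_0$. The Cauchy--Schwarz inequality gives
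\[
|\hat y_i(s_0)-\hat y_j(s_0)|\leq\frac{\eps}{\sqrt2\,s_0},\qquad\hat y_i(a_0)\leq\frac\gamma{2\sqrt{a_0s_0}} .
\]
Comparing $s=a_0$ with $s=s_0$ yields $\gamma\geq c\,\eps^{5/2-\rho_i}$, where $c>0$ depends only on $\beta$, $a_0$, and $\rho_i$.
\end{remark}

\begin{remark}
The protocol \eqref{ctrl:main} runs in a distributed way, but $W$ is computed from the models of all agents. Each agent transmits $Nl$ signals in addition to $w_i$, and both $\nu$ and the order of $W$ may be large. Our results describe performance limits in the absence of delays, measurement noise, and input bounds.
\end{remark}

\section{Examples}\label{sec:ex}

In the examples below the agents are stable and connected by a fixed graph. We take $A_0=0$, $C_0=\one$, $K_1=0$, $K_3=0$, and $a_0=1$, so that $Y=\I$. A \emph{chain of length $n$} is the system
\[
\dot x_{i1}=-x_{i1}+u_i,\qquad\dot x_{ik}=-x_{ik}+x_{i,k-1}\quad(k=2,\dots,n).
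\]

\noindent{\bf Example 1.}
Let agents $1$ and $2$ be chains of lengths $2$ and $3$, with the last state as output. A scalar input $d$ is added to $\dot x_{12}$. Assumption \ref{ass:local} holds with $X_i=\one$ and $U_i=1$. If agent $2$ receives nothing but generator states, as in \cite{li}, then \eqref{eq:floor} at $s=0$ gives $\gd\geq1/\sqrt2$.

In \eqref{ctrl:main}, choose instead $\pi=(s+1)/(s+b)$, $W_{12}=W_{22}=0$, and
\[
W_{11}=\frac{b^3(s+2b-1)}{(s+b)^2},\qquad W_{21}=\frac{2b^3(s+1)}{s+b},\qquad b\geq1 .
\]
Then $\Psi W\unrhd0$. As $\nu\to\infty$, the responses of $y_1$ and $y_2$ to $d$ tend to
\[
T_1=\frac1{s+1}+\frac{b^3(s+2b-1)}{(s+1)^2(s+b)^3},\qquad T_2=\frac{2b^3}{(s+1)^2(s+b)^2}.
\]
Their difference is $(1-\varphi_b^3)/(s+1)$, so $\|\Pi T\|_\infty\leq3/(\sqrt2b)$. Since $T\unrhd0$, we have $\|T\|_\infty=\|T(0)\|=2\sqrt2b$. Together with Theorem \ref{thm:lower}, this gives, for $\eps\leq1/(2\sqrt2)$,
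\[
\frac1{4\sqrt2\,\eps}\leq\inf\{\gt:\text{positive protocols with }\gd\leq\eps\}\leq\frac6\eps .
\]

\noindent{\bf Example 2.}
Let each agent be a chain of length $4$ with $y_i=x_{i1}+c_i^3x_{i4}$ and $c_i>2$, and let $D=\I$. Assumption \ref{ass:local} holds with $U_i=1/(1+c_i^3)$ and $X_i=U_i\one$. Here
\[
G_i=\frac{(s+1)^3+c_i^3}{(s+1)^4},
\]
so every agent has the unstable zeros $-1+c_i(1\pm\mathrm i\sqrt3)/2$. By Theorem \ref{thm:upper}, positive protocols make $\gd$ arbitrarily small if and only if the $c_i$ are pairwise distinct. In that case $\gt$ can be kept bounded, because $\rho=2$. Heterogeneity is thus what makes almost consensus possible for these agents.

\medskip
\noindent{\bf Example 3.}
For $i=1,2$, let
\[
\dot x_{i1}=-x_{i1}+u_{i1},\qquad\dot x_{i2}=-x_{i2}+u_{i2},\qquad\dot x_{i3}=-x_{i3}+2x_{i2}.
\]
Give agent $1$ a fourth state with $\dot x_{14}=-x_{14}+d$, and set
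\[
y_1=\col(x_{11}+x_{12}+x_{14},\ x_{13}),\qquad y_2=\col(x_{23},\ x_{21}+x_{22}).
\]
Assumption \ref{ass:local} holds with $U_i=\frac12\one$. Each $G_i$ has a polynomial inverse of degree two, so Assumption \ref{ass:rank} holds and there are no unstable zeros. The parameter $Q=-\varphi_b^2G^{-1}$ gives $T_Q=(1-\varphi_b^2)R$. By (P3) and Lemma \ref{lem:impl}, both gains can be made arbitrarily small if positivity is not required.

A common output $\col(c_1,c_2)$ in Condition (C) must satisfy
\[
0<c_2<\frac{2c_1}{s+1},\qquad0<c_1<\frac{2c_2}{s+1}.
\]
This is possible exactly when $s<1$, so positivity is not free. Indeed, under a positive protocol, the transfer functions from $d$ satisfy $\hat x_{i3}(1)=\hat x_{i2}(1)$ and $\hat x_{14}(1)=\frac12$. Hence
\[
[1,\,-1,\,-1,\,1]\,\hat y(1)=\hat x_{11}(1)+\hat x_{21}(1)+\tfrac12\geq\tfrac12 .
\]
The row vector on the left has norm $2$ and is fixed by $\Pi$. Every positive protocol therefore has $\gd\geq\frac14$. The obstruction occurs at a rate that does not appear in the consensus pattern.

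\section{Conclusion}\label{sec:con}

We have determined how the nonnegativity constraint affects the disagreement of heterogeneous agents that admit positive local tracking controllers. For linear protocols and scalar outputs, it leaves the optimal disagreement gain unchanged. For nonresonant agents with vector outputs that are reached by the external input, Condition (C) decides whether every unconstrained disagreement response can still be approximated. In the setting of Corollary \ref{cor:sharp}, a disagreement gain $\eps$ costs a tracking gain of exact order $\eps^{2-\rho}$. The exact order for nonlinear controllers, for which Remark \ref{rem:nonlinear} gives a lower bound, and the effect of communication delays remain open.

\end{document}
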